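# Sleeping Experts and Feedback Graphs with Correlated Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic online learning with $K$ sleeping experts and directed feedback graphs with self-loops. Losses lie in $[0,1]$ and may be arbitrarily correlated across experts. We give an efficient index algorithm whose finite-time regret adapts to the variance of loss differences between neighbors. For $T\ge 3K$, its bound never exceeds the clique-cover bound of Cortes et al. (2019), once an erroneous weighting is removed from that bound. On a family of star instances its regret is $O(K\log T)$, whereas every guarantee depending only on the graph and the marginal loss distributions is $\Omega(K^2\log T)$ for large $T$. For i.i.d. awake sets, we also determine the optimal coefficient of $\log T$ for every joint loss distribution. A second algorithm, which is not efficient, attains this coefficient while keeping the finite-time bound within a factor of three.

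## 1. Introduction

In many sequential prediction problems only some experts are available at each round, and selecting one reveals the losses of its neighbors in a feedback graph. Sleeping experts with stochastic losses were analyzed by Kleinberg et al. (2008), and feedback graphs were introduced by Mannor and Shamir (2011). Cortes et al. (2019) combined the two. Their algorithm AUER-N handles losses independent of the awake set. Their Theorem 3 bounds the regret of UCB-SLG, for dependent losses, by a clique cover of each feedback graph.

Sharper results are known for a single graph and can be applied to each awake set separately. For undirected graphs, Lykouris et al. (2020) and Mehta (2023) replaced the clique cover of Caron et al. (2012) by a weighted independence number. Buccapatnam et al. (2014), Wu et al. (2015) and Marinov et al. (2022) gave bounds based on covering linear programs. Such a program gives the asymptotically optimal rate for independent Gaussian observations (see also Atsidakou et al., 2022).

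All these guarantees depend only on the graph and the marginal loss distributions. Yet all experts are evaluated on the same example, so their losses are often strongly correlated. If many experts observe a common neighbor, they can share the cost of estimating its mean. Each then needs only its own difference from that neighbor, which may have a very small variance. We show that this reduces the regret by a factor that can be as large as $\Omega(K)$.

Related ideas appear in other models. Verma and Hanawal (2021) use control variates with known means in bandits; here the means are unknown and must be learned through the graph. Cesa-Bianchi and Shamir (2018) subtract an observed anchor loss in adversarial bandits. Perrault et al. (2020) and Saad et al. (2023) adapt to covariances in semi-bandits and in best-arm identification.

Our asymptotic coefficient has the form introduced by Graves and Lai (1997). Such coefficients are attained by Komiyama et al. (2015) and Van Parys and Golrezaei (2020) for finitely many outcomes, and by Dong and Ma (2023) for models with densities and a unique optimal decision, in each case under regularity conditions. Our result covers every distribution on $[0,1]^K$, including ties, and comes with a finite-time guarantee.

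Section 2 describes the setting. Sections 3 and 4 give the finite-time bounds, Section 5 gives the optimal coefficient, and Section 6 quantifies the gain. Proofs are in the appendices.

## 2. Preliminaries

There are $K$ experts and $p$ *types*. Type $k$ consists of a non-empty awake set $A_k\subseteq[K]$ and a directed graph on $A_k$ with all self-loops. An *action* is a pair $a=(k,i)$ with $i\in A_k$, and $N(a)\ni i$ is its out-neighborhood. At round $t$ the learner sees a type $k_t$, selects $a_t=(k_t,I_t)$, and observes the coordinates in $N(a_t)$ of a loss vector $\ell_t\in[0,1]^K$. The learner knows which of the following settings holds.

- **Independent setting.** The vector $\ell_t$ has an unknown distribution $P$ with means $\mu_i$, and is independent of the past and of $k_t$. The types may be chosen by an adaptive adversary.
- **Dependent setting.** The pairs $(k_t,\ell_t)$ are i.i.d. Type $k$ has probability $p_k>0$, and given $k_t=k$ the losses have an unknown distribution $P^k$.

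Given comparators $i^*(k)\in A_k$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\ell_{t,I_t}-\ell_{t,i^*(k_t)}\big).$$
Unless stated otherwise, $i^*(k)$ has the smallest mean loss in type $k$, which is the most demanding choice. In the independent setting, the gap of $a=(k,i)$ is $\Delta_a=\mu_i-\mu_{i^*(k)}$, and $\mathcal S=\{a:\Delta_a>0\}$.

In the dependent setting, $R_T$ is the generalized sleeping regret of Cortes et al. (2019). The rounds of type $k$ then form a one-type instance of the independent setting, whose quantities we mark with a subscript $k$.

## 3. Independent Losses and Awake Sets

### 3.1. The UCB-ANC algorithm

An *anchor* is a function $h$, with values in $[0,1]$, of the losses in a set $D(h)\subseteq[K]$. Fix a dictionary of $M$ anchors containing the coordinates $\ell_1,\dots,\ell_K$. The default dictionary contains only these, so that $M=K$. Larger ones may include $1-\ell_u$ or predictors built from several neighbors.

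At round $t$, let $L_t=\log(3KMt^3)$. Let $O_h$ be the number of earlier rounds in which all of $D(h)$ was observed, and let $\hat\mu_h$ be the average of $h$ over them. For $h\neq\ell_i$, let $O_{i,h}$ count the earlier rounds in which all of $D(h)\cup\{i\}$ was observed. Let $\hat d_{i,h}$ and $\hat\sigma^2_{i,h}$ be the sample mean and unbiased sample variance of $\ell_i-h$ over these rounds. Define
$$S_h=\sqrt{\frac{L_t}{2O_h}},\qquad w_{i,h}=\hat\sigma_{i,h}\sqrt{\frac{2L_t}{O_{i,h}}}+\frac{5L_t}{O_{i,h}-1}.$$
Empty averages are $0$, $S_h=\infty$ if $O_h=0$, and $w_{i,h}=\infty$ if $O_{i,h}\le1$. For $h=\ell_i$, set $\hat d_{i,h}=w_{i,h}=0$.

UCB-ANC selects the awake expert with the smallest index
$$J_i=\max\Big\{0,\ \max_h\big(\hat\mu_h-S_h+\hat d_{i,h}-w_{i,h}\big)\Big\},$$
breaking ties by the smallest $\hat\mu_{\ell_i}$. It needs neither the horizon nor the graphs in advance. With the default dictionary it takes $O(K^2)$ time per round.

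### 3.2. Regret guarantee

Suppose each action in $\mathcal U\subseteq\mathcal S$ has a target $D_a\subseteq N(a)$ and a weight $v_a>0$. Call a sequence $a_1,\dots,a_m$ in $\mathcal U$ *fresh* if $D_{a_s}\not\subseteq N(a_r)$ for all $r<s$. Its entries are necessarily distinct. Define
$$\Lambda(\mathcal U,D,v)=\int_0^\infty F(y)\,dy,\qquad F(y)=\max_{\text{fresh sequences}}\ \sum_s\Delta_{a_s}\mathbb I\{v_{a_s}\ge y\}.$$

Assign to each $a=(k,i)\in\mathcal S$ an anchor $h_a$ with $D(h_a)\subseteq N(a)$. Let $\mathcal S'$ be the set of actions with $h_a\ne\ell_i$, write $\sigma^2_{a,h}=\operatorname{Var}(\ell_i-h)$, and set
$$D_a=D(h_a),\qquad v_a=\begin{cases}2/\Delta_a^2&a\notin\mathcal S',\\ 18/\Delta_a^2&a\in\mathcal S',\end{cases}$$
$$D'_a=D(h_a)\cup\{i\},\qquad v'_a=72\Big(\frac{\sigma^2_{a,h_a}}{\Delta_a^2}+\frac1{\Delta_a}\Big).$$
The *anchored complexity* is
$$\Gamma=\min_{(h_a)}\big[\Lambda(\mathcal S,D,v)+\Lambda(\mathcal S',D',v')\big].$$
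The first term pays for the means of the anchors, a cost shared by all actions that observe them. The second pays for the differences.

**Theorem 1.** *In the independent setting, for any comparators and all $T\ge 1$, UCB-ANC satisfies*
$$R_T\le\Gamma\log(5KMT^3)+1.$$
*In particular, $R_T\le5\Gamma\log T+1$ for $T\ge3M$.*

The algorithm also has a guarantee of the form proved for AUER-N, where the leading constant is $40$. Let $T_j(t)$ and $Q_j(t)$ count the rounds up to $t$ in which UCB-ANC selects and observes expert $j$, respectively. We take $0/0=0$.

**Corollary 1.** *If $\mu_1<\dots<\mu_K$ and $T\ge3M$, then*
$$R_T\le\sum_{j=2}^K\frac{20\log T}{\mu_j-\mu_{j-1}}\,\mathbb E\Big[\max_{t\le T}\frac{T_j(t)}{Q_j(t)}\Big]+1.$$

## 4. Dependent Losses and Awake Sets

Here we run one copy of UCB-ANC for each type.

**Theorem 2.** *In the dependent setting, for any comparators and $T\ge3M$,*
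$$R_T\le\sum_{k:\,\mathcal S_k\neq\emptyset}\big(5\Gamma_k\log T+1\big).$$
*For every clique cover $\mathcal C_k$ of the $k$-th graph,*
$$\Gamma_k\le\sum_{C\in\mathcal C_k}\frac{4}{\min_{a\in C\cap\mathcal S_k}\Delta_a},\tag{1}$$
*where cliques disjoint from $\mathcal S_k$ are omitted. If the graph is undirected with independence number $\alpha_k$, then also*
$$\Gamma_k\le4\Psi_k(1+\log\alpha_k),\qquad \Psi_k=\max_{I\subseteq\mathcal S_k\text{ independent}}\ \sum_{a\in I}\frac1{\Delta_a}.\tag{2}$$

The corresponding bound for UCB-SLG is
$$\sum_k\Big(20\sum_{C\in\mathcal C_k}\frac{\max_{a\in C\cap\mathcal S_k}\Delta_a}{\min_{a\in C\cap\mathcal S_k}\Delta_a^2}\log T+4|\mathcal S_k|\Big).\tag{3}$$
By (1), the bound of Theorem 2 never exceeds (3). By (2), it recovers the order of the bound of Mehta (2023). Both inequalities use only the anchors $h_a=\ell_i$. Section 6 shows the gain from other anchors.

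**Remark.** Appendix C of Cortes et al. (2019) multiplies the $k$-th term of (3) by $p_k$. That factor cannot be kept: the proof bounds a sum of expectations conditioned on $k_t=k$ as if it were an expected number of plays, which loses a factor $1/p_k$. Appendix B gives a counterexample. We therefore compare with (3).

## 5. The Optimal Coefficient of $\log T$

In this section the list of types is known, and the types are i.i.d. with unknown probabilities $p_k>0$. The comparators are best experts. Actions outside $\mathcal S$ are called *optimal*.

### 5.1. Lower bound

For a distribution $Q$ on $[0,1]^K$, let $Q_a$ be the joint distribution of the coordinates in $N(a)$. Let $\operatorname{Alt}(P)$ be the set of $Q$ such that $Q_a=P_a$ for all optimal $a$, and $\mathbb E_Q\ell_i<\mu_{i^*(k)}$ for some action $(k,i)$. Define
$$C(P)=\inf\Big\{\sum_{a\in\mathcal S}x_a\Delta_a:\ x\in(0,\infty)^{\mathcal S},\ \ \sum_{a\in\mathcal S}x_a\mathrm{KL}(P_a\|Q_a)\ge1\ \ \forall Q\in\operatorname{Alt}(P)\Big\}.$$
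An algorithm is *consistent* if $R_T=o(T^\beta)$ for every $\beta>0$ and all loss distributions.

**Theorem 3.** *Every consistent algorithm satisfies $\liminf_T R_T/\log T\ge C(P)$ in the independent setting, and $\liminf_T R_T/\log T\ge\sum_kC_k(P^k)$ in the dependent setting.*

Together with Theorem 1, this gives $C(P)\le3\Gamma$.

### 5.2. The CERT-ANC algorithm

CERT-ANC bets against the optimality of each action, puts an action to sleep when the bets have won enough, and runs UCB-ANC on the remaining experts. The scheme of estimating, testing and falling back on UCB follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). The bets extend the single-arm dual of Honda and Takemura (2010). Van Parys and Golrezaei (2020) also test through convex duality.

A *certificate* $c$ consists of a target set $B$ of actions, positive rationals $x_a$ for all actions $a$, and polynomials $g_{b,a}$ for $b\in B$. Each $g_{b,a}$ has rational coefficients, depends only on the coordinates in $N(a)$, and is positive on the cube. For every $b=(k,i)\in B$, we require some $j\in A_k$ and $\lambda\ge0$ such that
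$$\sum_ax_a\big(g_{b,a}(\ell)-1\big)\le\lambda(\ell_i-\ell_j)\qquad\text{for all }\ell\in[0,1]^K.\tag{4}$$
Condition (4) does not involve $P$. Define
$$\operatorname{cost}(c)=\sum_ax_a\Delta_a,\qquad \gamma_b(c)=\sum_ax_a\mathbb E_P\log g_{b,a},$$
$$|c|=\Big(1+\sum_ax_a\Big)\Big(1+\max_{b,a}\|\log g_{b,a}\|_\infty\Big),$$
where an empty maximum is $0$. Fix an enumeration of all certificates.

Let $n$ be the number of actions, and set
$$\tau_r=\lceil e^{n(r+1)^2}\rceil,\quad s_r=2nr(1+r^{-1/8}),\quad \eta_r=\sqrt{\frac{8\log(2nMr^2)}r},\quad\theta_t=2pt(1+\log t)^2.$$
Each action $b$ has a wealth $W_b$, initially $1$. Stage $r\ge1$ covers the rounds $\tau_r\le t<\tau_{r+1}$ and performs the following steps in order. Requested plays are made as soon as their type appears. Steps unfinished when the stage ends are abandoned.

1. **Pilot.** Bring the number of pilot samples of every action up to $r+1$. From the pilot samples of $a=(k,i)$, compute the mean $\tilde\mu_a$ of $\ell_i$ and the sample standard deviations $\tilde\sigma_{a,h}$. Set
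$$\tilde\Delta_a=\tilde\mu_a-\min_j\tilde\mu_{(k,j)},\qquad B_r=\{a=(k,i):\ \tilde\Delta_a>\eta_r,\ \min_j\tilde\mu_{(k,j)}>0\}.$$
Regard $\Gamma$ as a function of the numbers $\Delta_a\in[0,1]$ and $\sigma_{a,h}\ge0$. Let $\underline\Gamma_r$ be its infimum over all values within $\eta_r$ of these estimates.

2. **Selection.** One of the first $r$ certificates is *eligible* if its target is $B_r$, $|c|\le r^{1/8}$, the pilot estimate $\tilde\gamma_b(c)$ is at least $1$ for all $b\in B_r$, and
$$U_r(c):=\sum_ax_a(\tilde\Delta_a+\eta_r)\le3\underline\Gamma_r+1.$$
Let $c_r$ minimize $U_r$ among eligible certificates. If there is none, skip the test.

3. **Test.** Collect $\lceil s_rx_a\rceil$ new samples of each action $a$. For $b\in B_r$, let
$$Y_{r,b}=s_r\sum_ax_a\cdot(\text{average of }\log g_{b,a}\text{ over the new samples of }a).$$
If the test is completed, multiply $W_b$ by $e^{Y_{r,b}}$ at the end of the stage.

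Every other round is an *index round*. In it, the rule of UCB-ANC is applied to $\{i\in A_{k_t}:W_{(k_t,i)}<\theta_t\}$, or to $A_{k_t}$ if this set is empty. The indices use all past observations.

**Theorem 4.** *In the independent setting with i.i.d. types, for every distribution $P$ on $[0,1]^K$, CERT-ANC satisfies*
$$\lim_{T\to\infty}\frac{R_T}{\log T}=C(P)\qquad\text{and}\qquad R_T\le14\,\Gamma\log T+2\quad\text{for all }T\ge3M.$$
*In the dependent setting, one copy per type attains the limit $\sum_kC_k(P^k)$ and the sum of these finite-time bounds.*

## 6. The Benefit of Correlation

Let $P^\otimes$ be the product of the marginals of $P$. A logarithmic guarantee that holds for all loss distributions, and depends only on the graphs and the marginals, takes the same value at $P$ and $P^\otimes$. By Theorem 3, its coefficient of $\log T$ is at least $C(P^\otimes)$.

**Proposition 1.**

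(a) *$C(P)\le C(P^\otimes)$ for every $P$.*

(b) *Take a single type whose graph is the undirected star on $K\ge16$ vertices. For every $\sigma\in[0,1/8]$ there is a $P$ with*
$$\frac{K+\sigma^2K^2}{43}\le C(P),\qquad\Gamma\le108(K+\sigma^2K^2),\qquad C(P^\otimes)\ge\frac{K^2}{171}.$$

(c) *Take a single type whose graph is undirected and not a disjoint union of cliques. For every $\Delta\in(0,1/16]$ there is a $P$ with $C(P)\le K$ and $C(P^\otimes)\ge1/(64\Delta)$.*

Part (b) shows that Theorem 1 is tight up to a constant on this family, for the whole range of $\sigma$. When $\sigma^2\le1/K$, UCB-ANC has regret $O(K\log T)$ for all $T\ge3K$. This is a factor $\Omega(K)$ below the asymptotic rate of every guarantee based on marginals.

## 7. Conclusion

Using the joint distribution of the observed losses improves the finite-time guarantees for sleeping experts with feedback graphs and determines the optimal logarithmic rate. Two limitations remain. CERT-ANC is not efficient, and its tests begin only at horizons exponential in the number of actions. Also, on instances where correlation does not help, $\Gamma$ may exceed the finite-time bounds obtained from covering programs.

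## A. UCB-ANC

This appendix establishes the finite-time bounds. The first lemma adapts the layering argument of Lykouris et al. (2020) to arbitrary targets.

**Lemma 1.** *Let $a_1,\dots,a_m$ be a sequence in $\mathcal U$, possibly with repetitions. Suppose that for some $L>0$ and every $s$,*
$$1+\#\{r<s:D_{a_s}\subseteq N(a_r)\}\le Lv_{a_s}.$$
*Then $\sum_s\Delta_{a_s}\le L\,\Lambda(\mathcal U,D,v)$.*

*Proof.* Process the sequence in order. Place $s$ in the first layer $q\ge1$ that contains no $r$ with $D_{a_s}\subseteq N(a_r)$. The hypothesis gives $q\le Lv_{a_s}$. Each layer is fresh, so the gaps in layer $q$ sum to at most $F(q/L)$. Since $F$ is non-increasing, $\sum_{q\ge1}F(q/L)\le L\int_0^\infty F$. ∎

We use Theorems 3 and 10 of Maurer and Pontil (2009), rescaled as follows. Take $m\ge2$ i.i.d. variables in $[-1,1]$ with mean $d$ and variance $\sigma^2$. Each of the inequalities
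$$|\hat d-d|\le\sigma\sqrt{\frac{2L}m}+\frac{2L}{3m},\qquad|\hat\sigma-\sigma|\le\sqrt{\frac{8L}{m-1}}\tag{5}$$
fails with probability at most $2e^{-L}$.

Let $\mathcal G_t$ be the event that, at round $t$, $|\hat\mu_h-\mathbb Eh|\le S_h$ for all $h$, and (5) holds with $L=L_t$ for every difference $\ell_i-h$ with $O_{i,h}\ge2$. Call round $t$ *regular* if $\mathcal G_t$ holds and the learner applies the rule of UCB-ANC to a set containing $i^*(k_t)$.

**Lemma 2.** *For any learner, $\sum_t\mathbb P(\mathcal G_t^c)\le1$. On every sample path and for every $T$, the positive gaps of the regular rounds up to $T$ sum to at most $\Gamma\log(5KMT^3)$.*

*Proof.* Whether a set of coordinates is observed at round $t$ is decided independently of $\ell_t$. Its successive observed values are therefore i.i.d. Hoeffding's inequality, (5), and a union bound over the sample sizes give
$$\mathbb P(\mathcal G_t^c)\le6KM(t-1)e^{-L_t}=\frac{2(t-1)}{t^3}.$$
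These bounds sum to $2(\zeta(2)-\zeta(3))<1$.

On $\mathcal G_t$, for $h\ne\ell_i$ with $O_{i,h}\ge 2$ and $\sigma^2=\operatorname{Var}(\ell_i-h)$, (5) implies
$$|\hat d_{i,h}-\mathbb E(\ell_i-h)|\le w_{i,h}\le\sigma\sqrt{\frac{2L_t}{O_{i,h}}}+\frac{9L_t}{O_{i,h}-1}.$$
Hence $\mu_i-2S_h-2w_{i,h}\le J_i\le\mu_i$ for all $i$ and $h$.

Suppose $a=(k,i)\in\mathcal S$ is played in a regular round. Then $J_i\le J_{i^*(k)}\le\mu_{i^*(k)}$, so
$$\Delta_a\le2S_h+2w_{i,h}\qquad\text{for every anchor }h.\tag{6}$$
The choice $h=\ell_i$ gives
$$O_{\ell_i}\le2L_t/\Delta_a^2.\tag{7}$$

Fix anchors attaining $\Gamma$, and let $h=h_a$. We claim that either $O_h\le L_tv_a$, or else $a\in\mathcal S'$ and $O_{i,h}\le L_tv'_a$. For $a\notin\mathcal S'$ this is (7). For $a\in\mathcal S'$, the failure of both inequalities would give
$$2S_h<\frac{\Delta_a}3,\qquad2\sigma_{a,h}\sqrt{\frac{2L_t}{O_{i,h}}}\le\frac{\Delta_a}3,\qquad\frac{18L_t}{O_{i,h}-1}<\frac{\Delta_a}3.$$
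The last inequality uses $72L_t/\Delta_a-1\ge54L_t/\Delta_a$. Together they contradict (6), which proves the claim.

Split the regular rounds with positive gap into two subsequences according to the two cases. Let $L=\log(5KMT^3)\ge L_t+1/2$. All weights are at least $2$, so $O\le L_tv$ implies $1+O\le Lv$. Lemma 1 bounds the two subsequences by $L\Lambda(\mathcal S,D,v)$ and $L\Lambda(\mathcal S',D',v')$. ∎

*Proof.* [Theorem 1] We have $R_T=\mathbb E\sum_t\Delta_{a_t}$, and gaps are at most $1$. For UCB-ANC, round $t$ is regular whenever $\mathcal G_t$ holds, so Lemma 2 gives the first bound. The second follows from $5KM\le T^2$. ∎

*Proof.* [Corollary 1] Let $F_j=\max_{t\le T}T_j(t)/Q_j(t)$, $\delta=\mu_j-\mu_{j-1}$ and $z=10F_j\log T$. Consider the $m$-th regular play of $j$ with positive gap, at round $t$. Its gap $\Delta$ is at least $\delta$, and (7) gives
$$m\le T_j(t)\le F_j(O_{\ell_j}+1)\le z/\Delta^2.$$
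These gaps therefore sum to at most $\sum_{m\le z/\delta^2}\sqrt{z/m}\le2z/\delta$. Sum over $j$, take expectations, and add $1$ for the irregular rounds. ∎

*Proof.* [Theorem 2] Given the type sequence, copy $k$ receives at most $T$ i.i.d. loss vectors. Its regret is non-positive if $\mathcal S_k=\emptyset$, and is otherwise bounded by Theorem 1. This gives the regret bound.

For (1) and (2), take $h_a=\ell_i$. Then $v_a\ge y$ means $\Delta_a\le\sqrt{2/y}$. A fresh sequence contains at most one member of each clique. A clique with smallest positive gap $\delta$ thus contributes at most $\int_0^{2/\delta^2}\sqrt{2/y}\,dy=4/\delta$, which proves (1).

In an undirected graph, fresh sequences are independent sets. Hence
$$F(y)\le\min\{\alpha_k\sqrt{2/y},\ 2\Psi_k/y\},$$
and $F(y)=0$ for $y>2\Psi_k^2$. Splitting the integral at $2\Psi_k^2/\alpha_k^2$ gives (2). ∎

## B. Lower Bound on the Regret

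The argument is the usual change of measure (Graves and Lai, 1997).

*Proof.* [Theorem 3] Let $T_a$ be the number of plays of $a$ up to time $T$. Fix $Q\in\operatorname{Alt}(P)$ with all $\mathrm{KL}(P_a\|Q_a)$ finite, and let $(k,i)$ satisfy $\mathbb E_Q\ell_i<\mu_{i^*(k)}$. The $P$-optimal actions of type $k$ keep their means under $Q$, so they are all suboptimal under $Q$.

Let $E$ be the event that these actions are played at least $p_kT/2$ times in total. Consistency, Markov's inequality and the law of large numbers give $\mathbb P_P(E)\to1$ and $\mathbb P_Q(E)=o(T^{\beta-1})$ for every $\beta>0$. By the chain rule and data processing,
$$\sum_{a\in\mathcal S}\mathbb E_P[T_a]\,\mathrm{KL}(P_a\|Q_a)\ge\mathbb P_P(E)\log\frac1{\mathbb P_Q(E)}-\log2\ge(1-o(1))\log T.\tag{8}$$

We may assume that $\liminf R_T/\log T$ is finite. Choose a subsequence attaining it along which $\mathbb E_P[T_a]/\log T\to y_a$ for all $a\in\mathcal S$. For $\varepsilon>0$, the vector $x_a=y_a+\varepsilon$ is feasible for $C(P)$: (8) covers alternatives with finite divergences, and the other constraints hold trivially. Letting $\varepsilon\to0$ gives $\sum_ay_a\Delta_a\ge C(P)$.

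In the dependent setting, use alternatives that change only $P^k$. The same argument bounds the regret on rounds of type $k$ from below by $(C_k(P^k)-o(1))\log T$. Sum over $k$. ∎

**The counterexample of Section 4.** Take $p$ equally likely, disjoint awake sets with no side observations. Let each contain two independent Bernoulli experts with means $1/4$ and $3/4$. Lowering the second mean to just below $1/4$ shows that
$$C_k\ge\frac{1/2}{\mathrm{kl}(3/4,1/4)}=\frac1{\log3},$$
where $\mathrm{kl}$ is the Bernoulli divergence. With the weights $p_k$, bound (3) would imply consistency and would equal $40\log T+4$ on this instance. This contradicts Theorem 3 for $p\ge45$.

## C. CERT-ANC

We first show that nearly optimal certificates exist. Let
$$B^*=\{(k,i)\in\mathcal S:\mu_{i^*(k)}>0\}.$$

**Lemma 3.** *For every $\varepsilon>0$ there is a certificate with target $B^*$, cost at most $C(P)+\varepsilon$, and $\gamma_b>1$ for all $b\in B^*$.*

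*Proof.* Slightly inflate a nearly optimal feasible point. This gives positive rationals $(x_a)_{a\in\mathcal S}$ of cost at most $C(P)+\varepsilon$ and a $\delta>0$ such that
$$\sum_{a\in\mathcal S}x_a\mathrm{KL}(P_a\|Q_a)\ge1+2\delta\qquad\text{for all }Q\in\operatorname{Alt}(P).\tag{9}$$
Set $x_a=m$ for the optimal actions, which does not change the cost. Fix $b=(k,i)\in B^*$, and let $j=i^*(k)$ and $\phi=\ell_i-\ell_j$.

*Step 1: finite weights suffice.* We claim that for all large integers $m$,
$$\inf_{Q:\ \mathbb E_Q\phi\le0}\ \sum_ax_a\mathrm{KL}(P_a\|Q_a)\ge1+\delta.\tag{10}$$
The left side is non-decreasing in $m$. If the claim fails, there is thus a distribution violating (10) for every $m$. Let $Q$ be a weak limit point of these distributions. By lower semicontinuity of KL, we have $Q_a=P_a$ for all optimal $a$, and $\sum_{a\in\mathcal S}x_a\mathrm{KL}(P_a\|Q_a)\le1+\delta$. Also $\mathbb E_Q\ell_i\le\mathbb E_Q\ell_j=\mu_j<\mu_i$, so no optimal action observes $i$.

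Let $Q^0$ be obtained from $P$ by setting coordinate $i$ to zero, and let $Q'=(1-\rho)Q+\rho Q^0$. Since $\mu_j>0$, we have $Q'\in\operatorname{Alt}(P)$ for $\rho\in(0,1)$. Moreover,
$$\mathrm{KL}(P_a\|Q'_a)\le\mathrm{KL}(P_a\|Q_a)-\log(1-\rho).$$
This contradicts (9) for small $\rho$. Fix one $m$ for which (10) holds for all $b\in B^*$.

*Step 2: duality.* For continuous functions $f_a$ of the coordinates in $N(a)$, and $\lambda\ge0$, define
$$\Phi(Q;f,\lambda)=\sum_ax_a\big(\mathbb E_Pf_a-\mathbb E_Q[e^{f_a}-1]\big)+\lambda\,\mathbb E_Q\phi.$$
The variational formula for KL states that $\mathrm{KL}(P_a\|Q_a)$ is the supremum of $\mathbb E_Pf_a-\mathbb E_Q[e^{f_a}-1]$ over continuous $f_a$. By (10), $\sup_{f,\lambda}\Phi\ge1+\delta$ for every $Q$; the supremum is infinite when $\mathbb E_Q\phi>0$.

The function $\Phi$ is affine and continuous in $Q$, which ranges over a weakly compact convex set. It is concave and continuous in $(f,\lambda)$. Sion's minimax theorem therefore gives $(f,\lambda)$ with $\min_Q\Phi>1$. Write
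$$X=\sum_ax_a,\qquad Z=\max_\ell\Big[\sum_ax_ae^{f_a(\ell)}-\lambda\phi(\ell)\Big].$$
Then $\sum_ax_a\mathbb E_Pf_a+X-Z>1$, and $Z>0$ because $\phi(0)=0$. The functions $g_{b,a}=(X/Z)e^{f_a}$ satisfy (4) with multiplier $\lambda X/Z$. Furthermore,
$$\gamma_b=\sum_ax_a\mathbb E_Pf_a-X\log(Z/X)\ge\sum_ax_a\mathbb E_Pf_a+X-Z>1.$$

Finally, replace each $g_{b,a}$ by a rational polynomial lying between $(1-\rho)g_{b,a}$ and $g_{b,a}$. This preserves (4), and it preserves $\gamma_b>1$ for small $\rho$. ∎

*Proof.* [Theorem 4] We may assume $\mathcal S\ne\emptyset$. A fresh sequence of length one then shows that $\Gamma\ge2$.

Realize the pilot samples of each action, and its test samples in each stage, as independent i.i.d. sequences that are also independent of the types. Let $\mathcal F$ be generated by the types and the pilot sequences. The certificates $c_r$, and whether each test is completed, are $\mathcal F$-measurable.

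**Step 1: optimal actions are rarely put to sleep.** Let $b=(k,i)$ be optimal and in the target of a completed test. Put $m_a=\lceil s_rx_a\rceil$. Jensen's inequality, $\log z\le z-1$, and (4) give
$$\mathbb E[e^{Y_{r,b}}\mid\mathcal F]=\prod_a\Big(\mathbb E_P\,g_{b,a}^{\,s_rx_a/m_a}\Big)^{m_a}\le\exp\Big(s_r\sum_ax_a(\mathbb E_Pg_{b,a}-1)\Big)\le e^{s_r\lambda(\mu_i-\mu_j)}\le1.$$
Given $\mathcal F$, the wealth $W_b$ is thus a non-negative supermartingale over the stages. By Ville's inequality, it ever reaches $\theta_t$ with probability at most $1/\theta_t$. Since $\sum_tp/\theta_t\le1$, Lemma 2 shows that the expected number of irregular index rounds is at most $2$.

**Step 2: the finite-time bound.** Let $\mathcal E_r$ be the event that every $\tilde\mu_a$ is within $\eta_r/2$ of its true value and every $\tilde\sigma_{a,h}$ is within $\eta_r$ of its true value. Hoeffding's inequality and (5) give
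$$\mathbb P(\mathcal E_r^c)\le2nMe^{-r\eta_r^2/8}=r^{-2}.$$
Let $\kappa_r=\operatorname{cost}(c_r)$, with $\kappa_r=0$ if no certificate is selected. On $\mathcal E_r$ we have $\underline\Gamma_r\le\Gamma$ and $\operatorname{cost}(c)\le U_r(c)$ for all $c$, so $\kappa_r\le3\Gamma+1$. In all cases $\kappa_r\le r^{1/8}$. Hence $\mathbb E\kappa_r\le3\Gamma+2$.

Suppose $R\ge1$ stages have started by time $T$, so that $n(R+1)^2\le\log T$. Pilot plays and the rounding of test sizes cost at most $n(2R+1)\le\log T$. The remaining expected cost of the tests is at most
$$\sum_{r\le R}s_r\,\mathbb E\kappa_r\le2nR(R+1)(3\Gamma+2)\le(6\Gamma+4)\log T.$$
These costs are absent if no stage has started. By Lemma 2, regular rounds cost at most $5\Gamma\log T$. Altogether,
$$R_T\le(11\Gamma+5)\log T+2\le14\Gamma\log T+2.$$

**Step 3: the tests have asymptotically optimal cost.** Almost surely, the following hold for all large $r$.

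- The event $\mathcal E_r$ occurs, by the Borel–Cantelli lemma.
- We have $B_r=B^*$. This follows from $\mathcal E_r$, from $\eta_r\to0$, and from the fact that an expert with mean zero has only zero losses.
- Stage $r$ completes its steps. It requests polynomially many plays in $r$, while each type appears exponentially often in each half of the stage.

Next, $\Gamma$ is lower semicontinuous at the true gaps and standard deviations. Indeed, at nearby values the set of positive gaps contains $\mathcal S$. Deleting the other actions cannot increase $\Gamma$, and the resulting expression is continuous by bounded convergence. Therefore $\liminf_r\underline\Gamma_r\ge\Gamma$ almost surely.

Fix $\varepsilon\in(0,1)$ and a certificate $c$ from Lemma 3. Almost surely, $\tilde\gamma_b(c)\to\gamma_b(c)>1$ and
$$U_r(c)\to\operatorname{cost}(c)\le C(P)+\varepsilon<3\Gamma+1.$$
Thus $c$ is eventually eligible, and then $\kappa_r\le U_r(c_r)\le U_r(c)$. It follows that $\limsup_r\kappa_r\le C(P)$ almost surely.

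The variables $\kappa_r\mathbb I\{\mathcal E_r\}$ are uniformly bounded, and $\mathbb E[\kappa_r\mathbb I\{\mathcal E_r^c\}]\to0$. The reverse Fatou lemma gives $\limsup_r\mathbb E\kappa_r\le C(P)$. Since $\sum_{r\le R}s_r=(1+o(1))\log T$ and $n(2R+1)=o(\log T)$, pilot and test plays cost at most $(C(P)+o(1))\log T$ in expectation.

**Step 4: index rounds cost $o(\log T)$.** For a certificate with $|c|\le r^{1/8}$, the estimate $\tilde\gamma_b(c)$ is a sum of independent terms whose squared ranges sum to at most $4|c|^2/r\le4r^{-3/4}$. Given $\mathcal F$, the same holds for $Y_{r,b}/s_r$, because $s_r\ge r$. By Hoeffding's inequality, a deviation of $r^{-1/4}$ in a given direction has probability at most $e^{-r^{1/4}/2}$.

Take a union bound over the first $r$ certificates and the $n$ actions, and apply the Borel–Cantelli lemma. Almost surely, for all large $r$ and all $b\in B^*$,
$$Y_{r,b}\ge s_r(1-2r^{-1/4})\ge2nr+nr^{7/8}.$$
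During stage $r+1$ we therefore have
$$\log W_b\ge nr^2+\tfrac n2r^{15/8}-O(1),\qquad\log\theta_t\le nr^2+O(r),$$
where the $O(1)$ term is random but finite. So every action of $B^*$ is eventually excluded from all regular rounds.

Now let $(k,i)\in\mathcal S\setminus B^*$. In a regular round of type $k$, the comparator has index $0$ and empirical mean $0$. By the tie-breaking rule, $i$ can be selected only if $\hat\mu_{\ell_i}=0$. Almost surely the pilot eventually observes a positive loss of $i$, after which this is impossible.

Consequently there is an almost surely finite time $\tau\ge1$ after which no regular round has positive gap. By Lemma 2, regular rounds cost at most
$$\Gamma\,\mathbb E\log\big(5KM\min(\tau,T)^3\big),$$
which is $o(\log T)$ by dominated convergence.

Steps 1, 3 and 4 give $\limsup R_T/\log T\le C(P)$. Step 2 shows that the algorithm is consistent, so Theorem 3 gives the matching lower bound.

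In the dependent setting, condition on the types. Each copy runs for at most $T$ rounds and its regret is non-decreasing in the horizon, so the upper bounds add. Theorem 3 again gives the limit. ∎

## D. The Benefit of Correlation

Below we use $\mathrm{kl}(\frac12,\frac12-\epsilon)=-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$ for $0\le\epsilon\le1/4$. The variable $Z$ is uniform on $\{0,1/2\}$.

*Proof.* [Proposition 1]

**(a)** Let $Q\in\operatorname{Alt}(P)$ with $\mathbb E_Q\ell_i<\mu_{i^*(k)}$. No optimal action observes $i$, since its mean has changed. Replace the $i$-th factor of $P^\otimes$ by the $i$-th marginal of $Q$. This gives $Q'\in\operatorname{Alt}(P^\otimes)$, and data processing gives $\mathrm{KL}(P^\otimes_a\|Q'_a)\le\mathrm{KL}(P_a\|Q_a)$ for every $a$. Thus every vector feasible for $P^\otimes$ is feasible for $P$.

**(b)** Let $K$ be the center and let $\Delta=1/K$. Let the $\xi_i$ be uniform on $\{0,2\sigma\}$, independent of each other and of $Z$. Set
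$$\ell_K=Z+\tfrac12,\qquad\ell_1=Z+\xi_1,\qquad\ell_i=Z+\xi_i+\Delta\quad(1<i<K).$$
Anchor every suboptimal action at $\ell_K$. All actions observe the center, so fresh sequences for the first term of $\Gamma$ have length at most one. That term is at most $\int_0^{18/\Delta^2}\sqrt{18/y}\,dy=36K$. The second term is at most $\sum_{a\in\mathcal S'}v'_a\Delta_a\le72K(\sigma^2K+1)$. This proves the bound on $\Gamma$.

For the lower bounds, suppose that each leaf $1<i<K$ can be made strictly best, with divergence at most $\kappa$, without changing the joint distribution of the other coordinates. Only actions $i$ and $K$ observe this change, so feasibility requires $x_i+x_K\ge1/\kappa$. Both $(K-2)\Delta$ and the gap of the center are at least $3/8$. Averaging the constraints shows that the cost is at least $3/(8\kappa)$. We use three such changes.

- Under $P$, replace $\ell_i$ by $0$ with probability $4\Delta$. Since $\mu_i>1/4$, the mean falls by more than $\Delta$. Here $\kappa\le-\log(1-4\Delta)\le8\Delta$, so $C(P)\ge3K/64$.
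- Under $P$, if $\sigma\ge4\Delta$, lower the probability of $\xi_i=2\sigma$ by $\Delta/\sigma$. The mean falls by $2\Delta$ and $\kappa\le4\Delta^2/\sigma^2$, so $C(P)\ge3\sigma^2K^2/32$.
- Under $P^\otimes$, leaf $i$ has its own copy of $Z$. Lower the probability that this copy equals $1/2$ by $4\Delta$. The mean falls by $2\Delta$ and $\kappa\le64\Delta^2$, so $C(P^\otimes)\ge3K^2/512\ge K^2/171$.

If $\sigma<4\Delta$, then $\sigma^2K^2<16\le K$. In both cases $C(P)\ge\frac3{128}(K+\sigma^2K^2)$, which gives the stated bound.

**(c)** The graph contains two non-adjacent vertices $1$ and $2$ with a common neighbor $u$. Set $\ell_1=Z$, $\ell_2=Z+\Delta$, and $\ell_i=Z+1/2$ for $i\ge3$. Let $Q\in\operatorname{Alt}(P)$, so that $\mathbb E_Q\ell_i<1/4$ for some $i\ge2$.

If $i\ge3$, Pinsker's inequality shows that action $i$ has divergence at least $1/2$.

If $i=2$, then $\mathbb E_Q\ell_u=3/4$, because the optimal action observes $u$. The difference $\ell_2-\ell_u$ equals $\Delta-1/2$ under $P$. Under $Q$ it has mean below $-1/2$ and is at least $-1$, so it differs from $\Delta-1/2$ with probability at least $\Delta$. Action $2$ observes this difference, so its divergence is at least $-\log(1-\Delta)\ge\Delta$.

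Hence $x_2=1/\Delta$ and $x_i=2$ for $i\ge3$ is feasible, and $C(P)\le K$.

Under $P^\otimes$, apply the third change from part (b) to expert $2$, which the optimal action does not observe. Feasibility then requires $\sum_{a\in\mathcal S}x_a\ge1/(64\Delta^2)$. Every positive gap is at least $\Delta$, so $C(P^\otimes)\ge1/(64\Delta)$. ∎
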